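\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pif}{\pi^{\mathsf f}}
\newcommand{\pib}{\pi^{\mathsf b}}
\newcommand{\pic}{\pi^{\mathsf{comp}}}
\newcommand{\ccov}{C_{\mathsf{cov}}}
\newcommand{\pr}{\mathsf{price}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\clip}{\mathrm{clip}_{[0,2]}}
\newcommand{\Relay}{\textsc{Relay}}
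\newcommand{\Foobar}{\textsc{Foobar}}
\newcommand{\Psdp}{\textsc{Psdp}}

\title{Hybrid Reinforcement Learning from Offline Observation\\
without Admissibility or Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) from an offline sample of states together
with online episodes that must begin at the initial distribution. Song, Bagnell
and Singh (2024) showed how to compete with every policy covered by the offline
distribution under three assumptions: admissibility of that distribution, Bellman
completeness, and $Q^\pi$ realizability. We prove that $Q^\pi$ realizability alone
is enough. With coverage coefficient $C$, $A$ actions, horizon $H$ and value class
$\F$, our algorithm reaches accuracy $\varepsilon$ using
$\widetilde O(CAH^6\log|\F|/\varepsilon^2)$ episodes and
$O(CAH^4\log|\F|/\varepsilon)$ offline states. The dependence on $C$ improves from
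quadratic to linear, which is optimal, and the offline rate improves from
$\varepsilon^{-2}$ to $\varepsilon^{-1}$. The algorithm is not computationally
efficient, and its episode bound has a higher power of $H$. Thus, under $Q^\pi$
realizability, resets to the offline states are unnecessary for polynomial sample
complexity. We also show that they can save exponentially many samples when
realizability holds only on a policy class.
\end{abstract}

\section{Introduction}

A sample of states visited by a good policy tells an agent where to go, but not
how to get there. If the agent can reset the environment to those states, Policy
Search by Dynamic Programming (\Psdp) \citep{bagnell2003} competes with every
policy that they cover. All it needs is a function class containing the
$Q$-function of each deterministic policy. If every episode must start from the
initial distribution, which is called the \emph{trace model}, the agent also has
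to find its own way to the states that matter.

\citet{song2024} formulated this problem as hybrid RL from observation alone.
Their algorithm \Foobar{} first learns a forward policy that imitates the offline
distribution, and then runs \Psdp{} with that policy in place of resets. The
imitation step brings two further assumptions. \emph{Admissibility} says that some
policy reproduces the offline distribution. It can fail as soon as the data are
filtered or augmented. \emph{Completeness} says that a discriminator class is
closed under Bellman backups of that policy. It can fail when the function class
is enlarged. They gave examples in which imitation breaks down on inadmissible
data, and asked whether the trace and reset models are fundamentally separated.

We show that both assumptions can be removed, with no structural condition on the
dynamics in their place. Our forward phase does not imitate the data. It maintains
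weights on possible explanations of how a greedy policy could be suboptimal, and
tests many of them in each episode. The offline states serve only to decide which
explanations deserve more weight. Table~\ref{tab:comparison} compares the
guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees with state-only offline data. All rows assume $Q^\pi$
realizability and single-policy coverage $C$. Counts are totals over the horizon,
and factors logarithmic in $H$, $1/\varepsilon$ and $1/\delta$ are omitted. The
first two rows follow \citet{song2024}. Remark~\ref{rem:cost} discusses the
dependence on $H$.}
\label{tab:comparison}
\medskip
\begin{tabular}{lccccc}
\toprule
& Model & Admissibility & Completeness & Episodes & Offline states\\
\midrule
\Psdp & Reset & No & No &
$\frac{C^2AH^5\log|\F|}{\varepsilon^2}$ & $\frac{C^2AH^5\log|\F|}{\varepsilon^2}$\\[5pt]
\Foobar & Trace & Yes & Yes &
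$\frac{C^2AH^5\log(|\F||\Pi|)}{\varepsilon^2}$ &
$\frac{C^2AH^5\log(|\F||\Pi|)}{\varepsilon^2}$\\[5pt]
This work & Trace & No & No &
$\frac{CAH^6\log|\F|}{\varepsilon^2}$ & $\frac{CAH^4\log|\F|}{\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item \textbf{Realizability suffices.} Our algorithm \Relay{} competes with every
covered policy in the trace model, for an arbitrary offline distribution and under
$Q^\pi$ realizability alone (Theorem~\ref{thm:main}). To our knowledge, no
polynomial bound was known under these conditions for general function classes,
even with admissible data that include actions and rewards.
\item \textbf{Sharper rates.} The number of episodes is linear in the coverage
coefficient, and its dependence $CA/\varepsilon^2$ is optimal up to a logarithm
(Remark~\ref{rem:optimal}). The number of offline states is linear in
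$1/\varepsilon$. No policy class is needed.
\item \textbf{A separation under weaker realizability.} If $\F$ is only required
to contain $Q^\star$ and the $Q$-functions of a policy class, the trace model can
be exponentially harder than the reset model, even with admissible data
(Proposition~\ref{prop:hard}).
\end{itemize}

\section{Related Work}

\paragraph{Hybrid RL.}
The closest result is Theorem~5.2 of \citet{song2024}. We keep their division into
a forward and a backward phase, as well as their backward phase, and replace the
forward phase. With fully annotated offline transitions, \citet{song2023} allow
inadmissible data but require Bellman completeness and low bilinear rank. Without
online access, realizability and coverage are insufficient \citep{foster2022}.

\paragraph{RL with resets.}
Exploratory resets go back to \citet{kakade2002} and \citet{bagnell2003}.
\citet{mhammedi2024} obtain guarantees from realizability and coverability using a
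simulator that can return to visited states. \citet{kls2025} and \citet{li2026}
prove exponential lower bounds with exploratory resets when the learner has a
policy class but no value class. Our lower bound uses a combination lock with a
random decoder, as in their work and that of \citet{sekhari2021}.

\paragraph{RL under $Q^\pi$ realizability.}
For linear classes, \citet{weisz2023} give a polynomial online guarantee, and
\citet{tkachuk2024} give one for offline trajectories under all-policy coverage.
Both skip over certain states by playing a fixed action, and we borrow this device.
They skip states where all actions have similar values, and then use linear
structure. We skip a state when too few hypotheses agree about it.

\paragraph{Other techniques.}
Testing many value functions through average Bellman errors on shared data is due
to \citet{jiang2017}, and grouping by discretized predictions appears in
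\citet{xie2021}. Our weight update is a variant of Prod \citep{cesa2007}. Doubling
the weight of a light set is the reweighting idea of \citet{clarkson1995}.
Lemma~\ref{lem:light} adapts the argument of \citet{bousquet2020} for stable
compression schemes.

\section{Preliminaries}

An MDP has horizon $H$, a finite or countable layered state space
$\Scal=\Scal_1\sqcup\dots\sqcup\Scal_H$, an action set $\Acal$ of size $A$, rewards
$R(s,a)\in[0,1]$, and unknown initial and transition distributions. We drop the
layer index when the state determines it. For a Markov policy $\pi$, we write
$Q^\pi(s,a)$ and $V^\pi(s)$ for its value functions, $V^\pi$ for its expected
return, and $d_h^\pi$ for the law of $s_h$. Deterministic policies and comparator
policies are always Markov. Policies used to collect data may have memory.

The learner runs episodes from the initial distribution. It also receives
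independent offline states from unknown distributions $\mu_h\in\Delta(\Scal_h)$,
which need not be related to the dynamics or to each other. Its goal is to compete
with every policy $\pic$ whose coverage coefficient
\[
\ccov(\pic)=\max_{h\in[H]}\ \sup_{s\in\Scal_h}\frac{d_h^{\pic}(s)}{\mu_h(s)}
\qquad(0/0:=0)
\]
is at most a given number $C\ge1$.

The learner knows a finite class $\F$ of tuples $f=(f_1,\dots,f_H)$ with
$f_h:\Scal_h\times\Acal\to[0,H]$. Let $\F_h=\{f_h:f\in\F\}$. Ties between actions
are broken in a fixed order. A deterministic policy is \emph{$\F$-greedy} if, at
each layer $h$, it is greedy for some member of $\F_h$. We fix an arbitrary
\emph{default action} $a^\circ$.

\section{Algorithm}\label{sec:alg}

To describe and analyze the algorithm, we divide all rewards and all members of
$\F$ by $H$, so that values lie in $[0,1]$. We call these \emph{normalized units}.
With
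\[
\alpha=\frac{\varepsilon}{9H},
\]
the target accuracy becomes $9\alpha$. The parameters
$\tau,\kappa,\eta,\beta,n,T,N$ used below are set in Section~\ref{sec:params}.

\subsection{Backward Algorithm: PSDP}\label{sec:backward}

Given a roll-in policy $\pif$, we construct $\pib$ for $h=H,\dots,1$. At layer $h$
we collect $N$ episodes that follow $\pif$ to $s_h$, take a uniform action $a_h$,
and then follow $\pib_{h+1:H}$. We fit $\widehat f_h\in\F_h$ by least squares to
the return from layer $h$ onward, and let $\pib_h$ be greedy for $\widehat f_h$.

The gap $\max_aQ^{\pib}(s,a)-V^{\pib}(s)$ is then small on the states visited by
$\pif$. The task of the forward phase is to make this imply that $\pib$ is good.

\subsection{Witnesses of Suboptimality}

If a greedy policy is suboptimal, some other policy collects a large sum of its
gaps. A \emph{witness} $\theta=(g_\theta,W_\theta)$ is a guess at the gap function
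and at the sum of gaps that remains to be collected. The class $\Theta$ consists of
all pairs of the following form.
\begin{itemize}
\item For each $h$ there are $f,f'\in\F_h$ such that, on $\Scal_h$,
$g_\theta(s)=\max_af(s,a)-f(s,\arg\max_af'(s,a))$.
\item There are $f^{j,+},f^{j,-}\in\F$, for $2\le j\le H$, such that on each
$\Scal_h\times\Acal$,
\[
W_\theta=\clip\Big(\sum_{j>h}\big(f^{j,+}_h-f^{j,-}_h\big)\Big).
\]
\end{itemize}
Thus $g_\theta\in[0,1]$ and $|\Theta|\le|\F|^{4H}$. Write
$w_\theta(s)=\max_aW_\theta(s,a)$.

\paragraph{Labels.}
We group the witnesses that make similar predictions at a state. Let
$\lambda=1+\frac1{2H}$ and
$\mathcal U=\{\alpha,\alpha\lambda,\dots,\alpha\lambda^J\}$, where $J$ is least
with $\alpha\lambda^J\ge2+\alpha$. Let $u_\theta(s)$ be the least element of
$\mathcal U$ that is at least $w_\theta(s)+\alpha$. Then
\begin{equation}\label{eq:round}
w_\theta(s)+\alpha\le u_\theta(s)\le\lambda\,(w_\theta(s)+\alpha).
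\end{equation}
The \emph{move label} of $\theta$ at $s$ is
$(u_\theta(s),\arg\max_aW_\theta(s,a))\in\mathcal U\times\Acal$. With
$M=\lceil\log_2(H/\alpha)\rceil$, its \emph{gap label} is the number
$\gamma\in\{1,\frac12,\dots,2^{1-M}\}$ satisfying $\gamma/2<g_\theta(s)\le\gamma$.
It has no gap label if $g_\theta(s)\le2^{-M}$. Each possible label $\ell$ has a
price and a threshold:
\[
\pr(u,a)=u,\quad \tau_{(u,a)}=\tau,\qquad\qquad
\pr(\gamma)=\gamma,\quad \tau_\gamma=\frac4{\kappa\gamma}.
\]
The \emph{cell} $K(s,\ell)$ is the set of witnesses that have label $\ell$ at $s$.
Given $p\in\Delta(\Theta)$, the pair $(s,\ell)$ is \emph{heavy} if
$p(K(s,\ell))\ge\tau_\ell$, and \emph{light} otherwise.

\subsection{Forward Algorithm: Relay Policies}

Following one witness for a whole episode may teach us about that witness only. We
therefore pass control between witnesses that agree.

The \emph{relay policy} of $p\in\Delta(\Theta)$ draws an active witness
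$\theta\sim p$ and begins a \emph{leg} at step $0$. At each step $h=1,\dots,H$, let
$\ell=(u,a)$ be the move label of the active witness at $s_h$.
\begin{itemize}
\item If $(s_h,\ell)$ is heavy, the current leg ends and a new leg begins. The
active witness is redrawn from $p(\cdot\mid K(s_h,\ell))$, and the policy plays $a$.
\item If $(s_h,\ell)$ is light, the active witness is kept, and the policy plays
$a^\circ$.
\end{itemize}
The last leg ends at step $H+1$.

Consider a leg with active witness $\theta$ that begins at step $h$. It ends at
the first step $t>h$ where the move label of $\theta$ is heavy, or at $t=H+1$ if
there is none. Define the \emph{claims}
\[
c_0=2\alpha,\qquad c_j=\lambda^{2(j-H-1)}u_\theta(s_j)\quad(1\le j\le H),\qquad
c_{H+1}=\alpha,
\]
all of which lie in $[0,3]$. With $\varphi(c)=c+c^2$, the \emph{payoff} of the leg
is
\begin{equation}\label{eq:payoff}
X_\theta=16\,G_\theta+\varphi(c_t)-\varphi(c_h),\qquad
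G_\theta=\sum_{j=h+1}^{\min(t,H)}g_\theta(s_j)\,
\one\{\theta\text{ has a heavy gap label at }s_j\}.
\end{equation}
A witness loses when its claim falls without a matching sum of gaps. All witnesses
in a cell prescribe the same first action, followed by $a^\circ$ until their legs
end. One rollout that plays $a^\circ$ to the end of the episode therefore gives
$X_\theta$ for every $\theta$ in the cell, each with its own $t$.

Algorithm~\ref{alg:forward} updates the weights by these payoffs. It uses the
offline data through \emph{probes}. Let $\sigma=\sum_\ell\pr(\ell)$. A probe is a
pair $(s,\ell)$ obtained by drawing $h$ uniformly from $[H]$, taking a fresh
offline state $s\sim\mu_h$, and independently drawing $\ell$ with probability
$\pr(\ell)/\sigma$. We denote its law by $\nu$.

\begin{algorithm}[t]
\caption{Forward phase of \Relay}\label{alg:forward}
\begin{algorithmic}[1]
\State Draw a list of $n$ probes. Set $\omega(\theta)=1$ for all $\theta\in\Theta$.
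\For{$k=1,\dots,T$}
\While{some unused probe is light under $p\propto\omega$}
\State Take the first such probe $(s,\ell)$, mark it used, and double $\omega$ on
$K(s,\ell)$.
\EndWhile
\State Let $p^k\propto\omega$, and let $\pi^k$ be its relay policy.
\State Draw $h$ uniformly from $\{0,\dots,H\}$. Start an episode and follow $\pi^k$
up to step $h$.
\If{a leg begins at step $h$, with cell $K$ (where $K=\Theta$ if $h=0$)}
\State Play the action of the cell (none if $h=0$), and then $a^\circ$ until the
episode ends.
\State Set $z_\theta=\eta X_\theta/p^k(K)$ for $\theta\in K$, and $z_\theta=0$ for
$\theta\notin K$.
\Else
\State Set $z_\theta=0$ for all $\theta$.
\EndIf
\State Set $y_\theta=\beta\,g_\theta(s_h)^2$ if $h\ge1$, and $y_\theta=0$ if $h=0$.
\State Multiply each $\omega(\theta)$ by $m_k(\theta)=(1+z_\theta)/(1+y_\theta)$.
\EndFor
\State \Return the policy $\pif$ that draws $k$ uniformly from $[T]$ and follows
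$\pi^k$ for the episode.
\end{algorithmic}
\end{algorithm}

\subsection{Forward-backward Algorithm: RELAY}\label{sec:params}

\Relay{} runs Algorithm~\ref{alg:forward}, passes $\pif$ to the backward algorithm,
and returns $\pib$. Its parameters are
\begin{gather*}
\tau=\frac{\alpha}{900\,CH\sigma},\qquad
\kappa=\frac{4M}{\tau\sigma}=\frac{3600\,CHM}{\alpha},\qquad
\eta=\min\Big\{\frac{\tau}{1024},\frac1{64\kappa}\Big\},\qquad
\beta=64\kappa\eta,\\
\Lambda=\Big\lceil4H\ln|\F|+\ln\frac8\delta\Big\rceil,\quad
n=\Big\lceil\frac\Lambda\tau\Big\rceil,\quad
T=\Big\lceil\frac{13\Lambda(H+1)}{\eta\alpha}\Big\rceil,\quad
N=\Big\lceil\frac{2560\,\kappa AH}{\alpha}\ln\frac{8H|\F|}{\delta}\Big\rceil .
\end{gather*}
We assume $\varepsilon\le H$, so $\alpha\le1/9$. Then $\max\mathcal U\le3.2$, and
summing the geometric series gives $\sigma\le3.2A(2H+1)+2\le12AH$. In every test we
have $\eta/p^k(K)\le2^{-10}$ and $X_\theta\ge-\varphi(3)=-12$. Hence
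\begin{equation}\label{eq:ranges}
z_\theta\ge-\tfrac12\quad\text{and}\quad0\le y_\theta\le1,
\end{equation}
and the weights stay positive.

\section{Analysis}

We first state our only assumption on $\F$, and show that a natural weakening makes
the problem hard. We then give the guarantees of the forward phase and of the full
algorithm. Complete proofs are in the appendices.

\subsection{Realizability}

\begin{assumption}[Realizability with error $\xi$]\label{ass:real}
For every deterministic policy $\pi$ there is $f^\pi\in\F$ such that, for all $h$,
$\|f^\pi_h-Q^\pi_h\|_\infty\le\xi$ and $f_h^\pi$ depends on $\pi$ only through
$\pi_{h+1:H}$.
\end{assumption}

The last clause holds automatically when $\xi=0$. It can also always be arranged
when $\F=\prod_h\F_h$, by choosing a nearest member of $\F_h$. The realizability
assumption of \citet[Assumption~5.4]{song2024} is the case $\xi=0$. Allowing
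$\xi>0$ lets us replace an infinite class by finite covers of its layers in the
supremum norm.

It matters that the assumption ranges over all deterministic policies.

\begin{proposition}\label{prop:hard}
Let $H=2m$ and $A=2$, and let $\Pi$ be the class of the $2^H$ fixed action
sequences. There are a class $\F$ with $|\F|\le2^H$ and a family of instances with
the following properties.
\begin{enumerate}
\item In every instance, $\F$ contains $Q^\star$ and $Q^\pi$ for all $\pi\in\Pi$.
Moreover, $\mu=d^{\pi^\star}$ for an optimal policy $\pi^\star\in\Pi$ with
$V^{\pi^\star}=1$. In particular, $\mu$ is admissible and $\ccov(\pi^\star)=1$.
\item With resets to offline states, $m$ transitions suffice to find an optimal
policy.
\item For every trace-model learner that uses at most $q\le2^m$ episodes and $q$
offline states per layer, there is an instance on which its output has expected
return at most $(2q+3)2^{-m}$.
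\end{enumerate}
\end{proposition}

\subsection{Guarantee of the Forward Algorithm}

For an $\F$-greedy policy $\pi$, let $g^\pi(s)=\max_af^\pi(s,a)-f^\pi(s,\pi(s))$.
When $\xi=0$ this is the true gap of $\pi$. The next theorem says that $\pif$
exposes the gaps of every greedy policy that is beaten by a covered policy.

\begin{theorem}[Guarantee of Algorithm~\ref{alg:forward}]\label{thm:forward}
In normalized units, suppose that Assumption~\ref{ass:real} holds with
$\xi\le\alpha/(8H^2)$. With probability at least $1-5\delta/8$, every $\F$-greedy
policy $\pi$ with
\begin{equation}\label{eq:smallgap}
\sum_{h=1}^H\E_{s\sim d_h^{\pif}}\big[g^\pi(s)^2\big]\le\frac{\alpha}{128\kappa}
\end{equation}
satisfies $V^{\pic}-V^\pi\le9\alpha$ for all $\pic$ with $\ccov(\pic)\le C$.
\end{theorem}

The proof has three parts. First, the claims telescope along a relay, so the total
weight decreases at a fixed rate. Second, for any $\pi$ satisfying
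\eqref{eq:smallgap}, we construct a truthful witness \emph{after the run}. It
describes a policy that plays $a^\circ$ wherever the witness's own move label was
ever light, and Assumption~\ref{ass:real} places it in $\Theta$. If that policy
collected a large sum of gaps, the weight of this witness would exceed the total
weight, which is impossible. Third, the probes ensure that the labels of this
witness are seldom light under $\mu$. So the forced default actions lose little
compared with a covered policy.

\subsection{Guarantee of RELAY}

We state the main result in the original units, with rewards in $[0,1]$.

\begin{theorem}\label{thm:main}
Let $C\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1/2]$, and let
$\mu_1,\dots,\mu_H$ be arbitrary. Suppose that $Q^\pi\in\F$ for every deterministic
policy $\pi$. With probability at least $1-\delta$, \Relay{} returns a deterministic
policy $\pib$ such that
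\[
V^{\pic}-V^{\pib}\le\varepsilon\qquad\text{for every $\pic$ with }\ccov(\pic)\le C.
\]
It uses
\[
O\!\left(\frac{CAH^5\big(H+\log\frac H\varepsilon\big)\log\frac{H|\F|}\delta}
{\varepsilon^2}\right)\text{ episodes}
\qquad\text{and}\qquad
O\!\left(\frac{CAH^4\log\frac{|\F|}\delta}{\varepsilon}\right)\text{ offline states.}
\]
The same holds under Assumption~\ref{ass:real} whenever
$\xi\le c\,\varepsilon/(H^2+H\sqrt{CAM})$, where
$M=\lceil\log_2(9H^2/\varepsilon)\rceil$ and $c>0$ is an absolute constant.
\end{theorem}

\begin{remark}[Trace and reset models]
The hypotheses of Theorem~\ref{thm:main} are those listed for \Psdp{} with resets in
Table~\ref{tab:comparison}. Under them, both models have polynomial sample
complexity. This is consistent with Propositions~5.1 and~5.2 of \citet{song2024}.
Those results concern matching an inadmissible $\mu$, which \Relay{} never attempts.
\end{remark}

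\begin{remark}[Optimality in $C$, $A$ and $\varepsilon$]\label{rem:optimal}
Let $C\ge A\ge2$ be a power of $A$ with $\log_AC\le H/2-1$, and let
$\varepsilon\le H/32$. Take an $A$-ary tree with $C$ leaves. Each leaf--action pair
leads to an absorbing state of reward $1$ with probability $1/2$, and to one of
reward $0$ otherwise. For one unknown pair, the probability is
$1/2+8\varepsilon/H$. The uniform distribution on each layer covers every policy
with coefficient at most $C$, and it carries no information. For deterministic
$\pi$, the function $Q^\pi$ is determined by the special pair and by the last layer
at which $\pi$ leaves the path to it, so $|\F|\le CAH$ suffices. This is best-arm
identification with $CA$ arms and gap $8\varepsilon/H$, which needs
$\Omega(CAH^2/\varepsilon^2)$ episodes for a small constant $\delta$
\citep{mannor2004}.
\end{remark}

\begin{remark}[What is not improved]\label{rem:cost}
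The episode bound stated for \Foobar{} scales as $H^5\log(|\F_h||\Pi_h|)$. Ours
scales as $H^6\log|\F|$, and $\log|\F|$ can be as large as $\sum_h\log|\F_h|$. Up to
logarithms, we therefore gain a factor $C$ and lose a factor of at most $H^2$.
\Foobar{} can be implemented with optimization oracles, whereas \Relay{} enumerates
$\Theta$ and takes $C$ as an input. \citet{song2024} also note that their proof
needs realizability only for the learned policy, and that it extends to a
value-based coverage coefficient. We use realizability and coverage as they appear
in their main theorem.
\end{remark}

\section{Discussion}

Under $Q^\pi$ realizability, a sample of states that covers a good policy is enough
for sample-efficient learning without resets. Several questions remain.
\begin{itemize}
\item Can the guarantee be achieved with polynomially many calls to a standard
optimization oracle for $\F$?
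\item What is the optimal dependence on $H$? Our upper and lower bounds have $H^6$
and $H^2$.
\item If one distribution covers all policies, can the probes be generated online,
so that no offline data are needed?
\end{itemize}

\appendix

\section{Proof of Hardness under Weaker Realizability}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
An instance is specified by two passwords $\phi,\psi\in\{0,1\}^m$ and by sets
$O_1,\dots,O_m\subset[D]$ of size $D/2$. Here $D$ is an even integer with
$D\ge m2^m(2^{m+1}+1)^2$.

Each of the first $m$ layers has state set $[D]$, and $s_1$ is uniform on $O_1$.
Step $h\le m$ \emph{succeeds} if $s_h\in O_h$ and $a_h=\phi_h$. For $h<m$, the next
state is uniform on $O_{h+1}$ after a success, and uniform on its complement
otherwise.

Layer $m+i$ consists of the states $\mathsf{alive}$ and $\mathsf{dead}$ and the
strings in $\{0,1\}^{i-1}$. A success at step $m$ leads to $\mathsf{alive}$, and a
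failure leads to the empty string. From $\mathsf{alive}$ in layer $m+i$, action
$\psi_i$ leads to $\mathsf{alive}$ and the other action leads to $\mathsf{dead}$,
which is absorbing. From a string, the action is appended to the string. The only
nonzero reward is $1$, for playing $\psi_m$ in the last layer at $\mathsf{alive}$
or at $\psi_{1:m-1}$. Every episode thus has return $\one\{a_{m+1:2m}=\psi\}$.

\emph{Part 1.} Let $\pi$ play the sequence $b\in\{0,1\}^{2m}$. For $h\le m$, the
function $Q_h^\pi$ is the constant $\one\{b_{m+1:2m}=\psi\}$. Also
\[
Q^\pi_{m+i}(s,a)=\one\big\{s\in\{\mathsf{alive},\psi_{1:i-1}\},\ a=\psi_i,\
b_{m+i+1:2m}=\psi_{i+1:m}\big\}.
\]
These functions depend only on $(\psi,b_{m+1:2m})$, so they form a class $\F$ of
size at most $2^H$. The sequence $\pi^\star=(\phi,\psi)$ has return $1$ and satisfies
$Q^{\pi^\star}=Q^\star$. Set $\mu=d^{\pi^\star}$. It is uniform on $O_h$ for $h\le m$,
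and it is the point mass at $\mathsf{alive}$ afterward.

\emph{Part 2.} One transition from the offline state of layer $m+i$ reveals
$\psi_i$. Any sequence that ends in $\psi$ is optimal.

\emph{Part 3.} Draw $\phi,\psi,O_1,\dots,O_m$ independently and uniformly. Treat one
run of the output policy as episode $q+1$. At most $2q+1$ states are then observed
in each layer.

Condition on the passwords, on the past, and on which of the previously observed
states lie in the sets $O_h$. Suppose $j$ states of a layer $h\le m$ have been
observed. The next one is a repeat with probability at most $2j/D$. Otherwise, by
symmetry, it is uniform among the unobserved states. Its law is therefore within
$2j/D$ of the uniform law on $[D]$ in total variation. Consider an ideal interaction
in which the first $m$ layers always display independent uniform states, and an
episode enters $\mathsf{alive}$ exactly when $a_{1:m}=\phi$. The real and ideal
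interactions can be coupled to agree except with probability
$m(2q+1)^2/D\le2^{-m}$.

Until an episode has $a_{1:m}=\phi$ or $a_{m+1:2m}=\psi$, the ideal interaction
coincides with one in which every episode enters the empty string and earns nothing.
That interaction, including its offline data, is independent of $(\phi,\psi)$. So
such an episode occurs with probability at most $2(q+1)2^{-m}$. The expected return
of the last episode, averaged over instances, is at most $(2q+3)2^{-m}$.
\end{proof}

\section{Proof of RELAY}

We work in normalized units throughout.

\subsection{Proof of Theorem~\ref{thm:forward}}

Let $\E_k$ denote expectation over the episode of round $k$, given the probes and
the earlier rounds. Let $\omega^{\mathsf{end}}$ be the final weights. Define
\[
\Gamma=\frac{T\eta\alpha}{H+1},\qquad
\Ecal=\{(s,\ell):(s,\ell)\text{ is light under }p^k\text{ for some }k\le T\},\qquad
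L_\theta=\{(s,\ell):\theta\in K(s,\ell)\}.
\]
Our choice of $T$ gives $13\Lambda\le\Gamma\le14\Lambda$, and our choice of
$\Lambda$ gives $|\Theta|e^{-\Lambda}\le\delta/8$. Let $D_\theta$ be the number of
used probes in $L_\theta$. This is the number of times $\omega(\theta)$ is doubled.

The first three lemmas do not use realizability. They cover all witnesses
simultaneously, so we may later apply them to a witness chosen after the run.

\begin{lemma}[Total weight]\label{lem:total}
With probability at least $1-\delta/4$,
$\ \ln\sum_\theta\omega^{\mathsf{end}}(\theta)\le5\Lambda-\Gamma$.
\end{lemma}

\begin{proof}
\emph{Probes.} Using a probe with label $\ell$ multiplies the total weight by at most
$1+\tau_\ell$. We have $\E_\nu[\tau_\ell]\le(\tau\sigma+4M/\kappa)/\sigma=2\tau$.
Apply Markov's inequality to the product of $1+\tau_\ell$ over all $n$ probes. With
probability at least $1-\delta/8$, the doublings increase the logarithm of the total
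weight by at most $2\tau n+\ln(8/\delta)\le4\Lambda$ in all.

\emph{Episodes.} Fix a round $k$, and let
$v(s)=\sum_\theta p^k(\theta)g_\theta(s)^2$. If $\theta$ has a heavy gap label
$\gamma$ at $s$, then
\[
v(s)\ge\frac{\gamma^2}4\cdot\frac4{\kappa\gamma}\ge\frac{g_\theta(s)}\kappa .
\]
Consider a complete episode of $\pi^k$. When one leg ends and the next begins, the
two active witnesses have the same move label, and hence the same claim. So the
terms involving $\varphi$ in \eqref{eq:payoff} telescope. Each layer appears in the
sum $G_\theta$ of exactly one leg. Therefore
\begin{equation}\label{eq:telescope}
\sum_{\text{legs}}X\le16\kappa\sum_{h=1}^Hv(s_h)+\varphi(\alpha)-\varphi(2\alpha)
\le16\kappa\sum_{h=1}^Hv(s_h)-\alpha .
\end{equation}

Suppose that a leg with cell $K$ begins at the sampled step $h$ of round $k$. Then
$\sum_\theta p^k(\theta)z_\theta=\eta\sum_\theta p^k(\theta\mid K)X_\theta$. The
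relay policy would draw its next witness from $p^k(\cdot\mid K)$, and would take the
same actions as the test until that leg ended. Given the roll-in, this quantity thus
has the same mean as $\eta$ times the payoff of the leg of $\pi^k$ that begins at
$h$. Averaging over $h$ gives the first identity below, and the second is immediate:
\[
\E_k\sum_\theta p^k(\theta)z_\theta=\frac\eta{H+1}\,\E^{\pi^k}\sum_{\text{legs}}X,
\qquad
\E_k\sum_\theta p^k(\theta)y_\theta=\frac\beta{H+1}\,\E^{\pi^k}\sum_{h=1}^Hv(s_h).
\]
By \eqref{eq:ranges}, $\frac{1+z}{1+y}=1+z-\frac{(1+z)y}{1+y}\le1+z-\frac y4$. Since
$\beta/4=16\kappa\eta$, inequality \eqref{eq:telescope} yields
\[
\E_k\sum_\theta p^k(\theta)m_k(\theta)\le1-\frac{\eta\alpha}{H+1}.
\]
The sum on the left is the factor by which episode $k$ changes the total weight. The
product of these factors has mean at most $e^{-\Gamma}$, so it is at most
$8e^{-\Gamma}/\delta$ with probability at least $1-\delta/8$. The initial total weight
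is $|\Theta|$, and $\ln(8|\Theta|/\delta)\le\Lambda$. Adding the contributions proves
the lemma.
\end{proof}

\begin{lemma}[Individual weights]\label{lem:individual}
For each fixed $\theta$, let $e_k(\theta)=\E_k[1/m_k(\theta)]$. With probability at
least $1-\delta/8$, every $\theta\in\Theta$ satisfies
\[
\ln\omega^{\mathsf{end}}(\theta)\ge D_\theta\ln2-\Lambda-\sum_{k=1}^T\ln e_k(\theta).
\]
\end{lemma}

\begin{proof}
We have $\omega^{\mathsf{end}}(\theta)=2^{D_\theta}\prod_km_k(\theta)$. For fixed
$\theta$, the product $\prod_k(m_k(\theta)e_k(\theta))^{-1}$ has mean $1$, so it
exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take a union bound.
\end{proof}

\begin{lemma}[Light labels are rare offline]\label{lem:light}
With probability at least $1-\delta/4$, every $\theta$ with $D_\theta\le80\Lambda$
satisfies $\nu(\Ecal\cap L_\theta)\le900\tau$.
\end{lemma}

\begin{proof}
Fix the random seeds of the learner and of the environment for all $T$ episodes. They
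are independent of the probes. The set $\Ecal$ is now a deterministic function of the
probe list, and it has two properties.
\begin{enumerate}
\item[(a)] Deleting probes that are never used changes no $p^k$, and hence does not
change $\Ecal$.
\item[(b)] A probe that is never used lies outside $\Ecal$, because no unused probe is
light when $p^k$ is defined.
\end{enumerate}

Fix $\theta$. Put $r=80\Lambda$, $x=900\Lambda/n\le900\tau$ and $q=\nu(L_\theta)$. If
$q\le x$ there is nothing to prove. Otherwise, let $I$ be the set of positions of the
probes that lie in $L_\theta$. By a Chernoff bound, $|I|\ge nq/2\ge2r$ except with
probability $e^{-nq/8}\le e^{-\Lambda}$. Condition on such a set $I$ and on the probes
outside it. The probes in $I$ are then independent with law $\nu(\cdot\mid L_\theta)$.
Split $I$ in a fixed way into $2r$ blocks, each of size at least $|I|/(4r)$.

For a set $\mathcal J$ of $r$ blocks, let $\Ecal_{\mathcal J}$ be the set produced
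when those blocks are deleted and all parameters are kept. It is independent of the
deleted probes, of which there are at least $nq/8$. The probability that
$\nu(\Ecal_{\mathcal J}\cap L_\theta)>x$ while no deleted probe lies in
$\Ecal_{\mathcal J}$ is therefore at most $(1-x/q)^{nq/8}\le e^{-900\Lambda/8}$. There
are at most $4^r\le e^{111\Lambda}$ choices of $\mathcal J$. So, except with
probability $e^{-\Lambda}$, this happens for none of them.

If $D_\theta\le r$, then some $r$ blocks contain no used probe. For that choice,
$\Ecal_{\mathcal J}=\Ecal$ by (a), and no deleted probe lies in $\Ecal$ by (b). Hence
$\nu(\Ecal\cap L_\theta)\le x$. A union bound over $\theta$ gives failure probability
at most $2|\Theta|e^{-\Lambda}\le\delta/4$.
\end{proof}

\paragraph{The truthful witness.}
Fix a realization of the forward phase, and hence of $p^1,\dots,p^T$ and $\Ecal$. Fix
an $\F$-greedy policy $\pi$. Until the end of Lemma~\ref{lem:value}, expectations refer
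to fresh trajectories, with these objects held fixed. Let $g=g^\pi$ and
$\bar g(s)=\max_aQ^\pi(s,a)-V^\pi(s)$, so that $|g-\bar g|\le2\xi$.

We define functions $\bar W$ and $W$, a deterministic policy $\tilde\pi$ and a set
$B\subseteq\Scal$ by backward induction on the layer. Write
$b(s)=\bar g(s)\one\{s\in B\}$. Let $\pi^{j,-}$ follow $\tilde\pi$ before layer $j$ and
$\pi$ from layer $j$ onward. Let $\pi^{j,+}$ be the same policy, except that it plays
$\arg\max_aQ^\pi(s,a)$ on $B\cap\Scal_j$.

Suppose that $\tilde\pi$ and $B$ have been defined on the layers after $h$. For
$s\in\Scal_h$, set
\begin{align*}
\bar W(s,a)&=\sum_{j>h}\big(Q_h^{\pi^{j,+}}-Q_h^{\pi^{j,-}}\big)(s,a)
=\E^{\tilde\pi}\Big[\sum_{j>h}b(s_j)\Bigm|s_h=s,\ a_h=a\Big],\\
W(s,a)&=\clip\Big(\sum_{j>h}\big(f_h^{\pi^{j,+}}-f_h^{\pi^{j,-}}\big)(s,a)\Big).
\end{align*}
By Assumption~\ref{ass:real}, these expressions involve the policies $\pi^{j,\pm}$ only
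on the layers after $h$, so they are well defined. They determine the labels of the
pair $\theta^\star=(g,W)$ at $s$. We complete the step as follows.
\begin{itemize}
\item Let $\ell=(u,a)$ be the move label of $\theta^\star$ at $s$. Set
$\tilde\pi(s)=a^\circ$ if $(s,\ell)\in\Ecal$, and $\tilde\pi(s)=a$ otherwise.
\item Call $s$ \emph{eligible} if $\theta^\star$ has a gap label $\gamma$ at $s$ and
$(s,\gamma)\notin\Ecal$. Put $s$ in $B$ if and only if it is eligible and
$\bar W(s,\tilde\pi(s))\le1$.
\end{itemize}
At the end of the induction, each $\pi^{j,\pm}$ is a deterministic policy. Hence
$f^{\pi^{j,\pm}}\in\F$ and $\theta^\star\in\Theta$.

Let $Y(s)=b(s)+\bar W(s,\tilde\pi(s))$, with $Y=0$ after layer $H$. Then
$\bar W(s,a)=\E[Y(s')\mid s,a]$. By induction $0\le Y\le2$: on $B$ both terms are at
most $1$, and off $B$ the value of $Y$ is an average of its values in the next layer.
It follows that
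\[
|W-\bar W|\le\zeta:=2H\xi,\qquad\text{where}\quad2\zeta\le(\lambda-1)\alpha .
\]
Finally, let $Y_0=\E[Y(s_1)]$.

\begin{lemma}[The truthful witness passes its tests]\label{lem:test}
For every $k\le T$,
\[
e_k(\theta^\star)\le1+\frac1{H+1}
\Big(\beta\sum_{h=1}^H\E_{s\sim d_h^{\pi^k}}[g(s)^2]
+4\alpha\eta\,\one\{Y_0<6\alpha\}\Big).
\]
\end{lemma}

\begin{proof}
Note that $e_k(\theta)$ is a deterministic function of $p^k$ and $\theta$. To compute
it at $\theta^\star$, condition on the sampled step $h$ and on the roll-in. This fixes
$y_{\theta^\star}$. We show that
\begin{equation}\label{eq:pass}
\E\big[1/(1+z_{\theta^\star})\big]\le1
\qquad\text{if $h\ge1$, or if $h=0$ and $Y_0\ge6\alpha$.}
\end{equation}
We may assume that a leg begins at $h$ and that its cell $K$ contains $\theta^\star$,
since otherwise $z_{\theta^\star}=0$. Let $t$ be the end of the leg of $\theta^\star$,
and let $c_j$ denote the claims of $\theta^\star$. Write $w_j=w_{\theta^\star}(s_j)$ and
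$w_{H+1}=0$, and put $\bar G=\sum_{j=h+1}^{\min(t,H)}b(s_j)$.

\emph{Step 1: the test follows $\tilde\pi$.} For $h<j<t$, the move label of
$\theta^\star$ at $s_j$ is light under $p^k$. The corresponding pair lies in $\Ecal$, so
$\tilde\pi(s_j)=a^\circ$. The test therefore agrees with $\tilde\pi$ at all these steps.
If $h\ge1$, its first action $a$ satisfies $W(s_h,a)=w_h$. Optional stopping, with
$\bar W=0$ at step $H+1$, gives
\[
w_h-\zeta\le\bar W(s_h,a)=\E\big[\bar G+\bar W(s_t,\tilde\pi(s_t))\big]
\le\E[\bar G+w_t]+\zeta .
\]
If $h=0$, it gives $Y_0\le\E[\bar G+w_t]+\zeta$.

Similarly, given a history up to $s_j$ with $j\le t$, the expected sum of $b$ over
steps $j,\dots,\min(t,H)$ is at most $Y(s_j)\le2$. Hence
\begin{equation}\label{eq:second}
\E[\bar G^2]\le2\,\E\sum_{j=h+1}^{\min(t,H)}b(s_j)\sum_{i=j}^{\min(t,H)}b(s_i)
\le4\,\E[\bar G].
\end{equation}

\emph{Step 2: the claim is justified.} Since $t\ge h+1$, \eqref{eq:round} and the
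definition of $c_{H+1}$ give $c_t\ge\lambda^{2(h-H)}(w_t+\alpha)$. If $h\ge1$, then
Step~1 and $2\zeta\le(\lambda-1)\alpha$ give
$w_h+\alpha\le\lambda\,\E[\bar G+w_t+\alpha]$. Thus
\[
c_h\le\lambda^{2(h-H)-1}(w_h+\alpha)\le\lambda^{2(h-H)}\,\E[\bar G+w_t+\alpha]
\le\E[\bar G+c_t].
\]
If $h=0$ and $Y_0\ge6\alpha$, then $\E[\bar G+w_t+\alpha]\ge7\alpha-\zeta\ge6\alpha$.
Since $\lambda^{-2H}\ge1/3$, we again obtain $c_0=2\alpha\le\E[\bar G+c_t]$. In both
cases, $\Delta=c_t-c_h$ satisfies $\E[\Delta]\ge-\E[\bar G]$.

\emph{Step 3: the mean pays for the variance.} If $s\in B$, then $\theta^\star$ has a gap
label at $s$ that is heavy in every round. Also $g(s)>2^{-M}\ge\alpha/(2H)\ge2\xi$, so
$\bar g(s)\le2g(s)$. It follows that $\bar G\le2G_{\theta^\star}$, and therefore
\[
X_{\theta^\star}\ge\bar X:=8\bar G+\varphi(c_t)-\varphi(c_h)
=8\bar G+\varphi'(c_h)\Delta+\Delta^2 .
\]
On $[0,3]$ we have $0\le\varphi'\le7$. By Step~2,
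$\E[\bar X]\ge\E[\bar G]+\E[\Delta^2]\ge0$. By \eqref{eq:second},
\[
\E[\bar X^2]\le128\,\E[\bar G^2]+98\,\E[\Delta^2]\le512\,\E[\bar X].
\]
Let $\rho=\eta/p^k(K)\le2^{-10}$, and note that $\rho\bar X\ge-12\rho\ge-1/2$. Since
$1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
\[
\E\frac1{1+z_{\theta^\star}}\le\E\frac1{1+\rho\bar X}
\le1-\rho\,(1-1024\rho)\,\E[\bar X]\le1 .
\]
This proves \eqref{eq:pass}.

In the remaining case, $h=0$ and $Y_0<6\alpha$. Then
$z_{\theta^\star}\ge-\eta\varphi(2\alpha)\ge-3\alpha\eta$, so
$1/(1+z_{\theta^\star})\le1+4\alpha\eta$. To finish, multiply by $1+y_{\theta^\star}$ and
average over the roll-in and over $h$.
\end{proof}

\begin{lemma}[Comparison with a covered policy]\label{lem:value}
If $\ccov(\pic)\le C$, then
\[
V^{\pic}-V^\pi\le Y_0+2\alpha+CH\sigma\,\nu(\Ecal\cap L_{\theta^\star}).
\]
\end{lemma}

\begin{proof}
Define the nonnegative function
\[
\loss(s)=\Big(\max_a\bar W(s,a)-\bar W(s,\tilde\pi(s))\Big)
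+\bar g(s)\one\{s\text{ is not eligible}\}.
\]
We claim that, for $s\in\Scal_h$,
\begin{equation}\label{eq:induction}
V^{\pic}(s)-V^\pi(s)\le Y(s)+\E^{\pic}\Big[\sum_{j=h}^H\loss(s_j)\Bigm|s_h=s\Big].
\end{equation}
We use backward induction, with both sides equal to zero after layer $H$. If
$\bar W(s,\tilde\pi(s))>1$, the claim holds because its left side is at most $1$.
Otherwise, $s\in B$ exactly when $s$ is eligible, and so
$Y(s)+\loss(s)=\bar g(s)+\max_a\bar W(s,a)$. The Bellman equations and the induction
hypothesis give
\begin{align*}
V^{\pic}(s)-V^\pi(s)
&\le\bar g(s)+\E^{\pic}\big[V^{\pic}(s_{h+1})-V^\pi(s_{h+1})\bigm|s_h=s\big]\\
&\le\bar g(s)+\max_a\bar W(s,a)+\E^{\pic}\Big[\sum_{j>h}\loss(s_j)\Bigm|s_h=s\Big].
\end{align*}
This proves \eqref{eq:induction}.

Next we bound the two terms of $\loss(s)$. Let $\ell=(u,a)$ be the move label of
$\theta^\star$ at $s$. If $(s,\ell)\notin\Ecal$, then $\tilde\pi(s)$ maximizes
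$W(s,\cdot)$, and the first term is at most $2\zeta$. Otherwise, it is at most
$\max_a\bar W(s,a)\le u+\zeta$. The second term is at most $2^{-M}+2\xi$ if there is no
gap label. It is at most $\gamma+2\xi$ if the gap label $\gamma$ has
$(s,\gamma)\in\Ecal$, and it is zero in the remaining case. Hence
\[
\loss(s)\le\big(2\zeta+2\xi+2^{-M}\big)
+\sum_\ell\pr(\ell)\,\one\{(s,\ell)\in\Ecal\cap L_{\theta^\star}\}.
\]
Over $H$ layers, the constant contributes at most $6H^2\xi+\alpha\le2\alpha$. For the
sum over labels, use $d_h^{\pic}\le C\mu_h$ and the fact that
$\nu(s,\ell)=\mu_h(s)\pr(\ell)/(H\sigma)$ for $s\in\Scal_h$. Averaging
\eqref{eq:induction} over $s_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
The events of Lemmas~\ref{lem:total}--\ref{lem:light} hold together with probability at
least $1-5\delta/8$. On them, take any $\F$-greedy $\pi$ that satisfies
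\eqref{eq:smallgap}, and construct its witness $\theta^\star$. Since
$d_h^{\pif}=\frac1T\sum_kd_h^{\pi^k}$, Lemma~\ref{lem:test} gives
\[
\sum_{k=1}^T\ln e_k(\theta^\star)
\le\frac{\beta T}{H+1}\cdot\frac\alpha{128\kappa}+4\Gamma\,\one\{Y_0<6\alpha\}
=\frac\Gamma2+4\Gamma\,\one\{Y_0<6\alpha\}.
\]
The weight of $\theta^\star$ is at most the total weight. Lemmas~\ref{lem:total}
and~\ref{lem:individual} therefore imply
\[
0\le D_{\theta^\star}\ln2\le6\Lambda-\frac\Gamma2+4\Gamma\,\one\{Y_0<6\alpha\}.
\]
Since $\Gamma\ge13\Lambda$, this forces $Y_0<6\alpha$. Since $\Gamma\le14\Lambda$, it
also gives $D_{\theta^\star}\le55\Lambda/\ln2\le80\Lambda$. By Lemmas~\ref{lem:light}
and~\ref{lem:value},
\[
V^{\pic}-V^\pi\le6\alpha+2\alpha+900\,CH\sigma\tau=9\alpha .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to show that $\pib$ satisfies \eqref{eq:smallgap}. This follows from a
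standard least-squares bound, which we prove for completeness.

\begin{lemma}[Backward phase]\label{lem:backward}
Under Assumption~\ref{ass:real}, for any fixed $\pif$, with probability at least
$1-\delta/8$,
\[
\sum_{h=1}^H\E_{s\sim d_h^{\pif}}\big[g^{\pib}(s)^2\big]
\le40AH\xi^2+\frac{10AH}N\ln\frac{8H|\F|}\delta .
\]
\end{lemma}

\begin{proof}
Fix $h$ and condition on $\pib_{h+1:H}$. This determines $f^\star=f_h^{\pib}\in\F_h$. The
$N$ samples $(s,a,r)$ are independent. In each, $s\sim d_h^{\pif}$, the action $a$ is
uniform, and the return $r\in[0,1]$ has conditional mean within $\xi$ of $f^\star(s,a)$.

For $f\in\F_h$, let $d=(f-f^\star)(s,a)$ and
\[
Z=(f(s,a)-r)^2-(f^\star(s,a)-r)^2=d^2-2d\,(r-f^\star(s,a)).
\]
By Hoeffding's lemma and $|d|\le1$,
\[
\E[e^{-Z}\mid s,a]\le e^{-d^2+2|d|\xi+d^2/2}\le e^{4\xi^2-d^2/4}
\le e^{4\xi^2}(1-d^2/5).
\]
So the empirical loss of $f$ is at most that of $f^\star$ with probability at most
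$\exp(-N(\E[d^2]/5-4\xi^2))$. By a union bound over $\F_h$, with probability at least
$1-\delta/(8H)$,
\[
\E\big[(\widehat f_h-f^\star)(s,a)^2\big]\le20\xi^2+\frac5N\ln\frac{8H|\F|}\delta .
\]

Let $a^\star$ maximize $f^\star(s,\cdot)$, and let $\widehat a=\pib(s)$. If
$a^\star=\widehat a$, then $g^{\pib}(s)=0$. Otherwise,
$g^{\pib}(s)\le|\widehat f_h-f^\star|(s,a^\star)+|\widehat f_h-f^\star|(s,\widehat a)$. In
both cases $g^{\pib}(s)^2\le2\sum_a(\widehat f_h-f^\star)(s,a)^2$. Its expectation is thus
at most $2A$ times the last bound. Summing over $h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a small enough absolute constant $c$, the condition on $\xi$ implies, in normalized
units,
\[
\xi\le\frac\alpha{8H^2}\qquad\text{and}\qquad\xi^2\le\frac{\alpha}{10240\,\kappa AH}.
\]
With our choice of $N$, each term in Lemma~\ref{lem:backward} is at most
$\alpha/(256\kappa)$. So the $\F$-greedy policy $\pib$ satisfies \eqref{eq:smallgap}. By
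Theorem~\ref{thm:forward}, with probability at least $1-3\delta/4$ it is within $9\alpha$
of every $\pic$ with $\ccov(\pic)\le C$. In the original units, this is
$9\alpha H=\varepsilon$.

We now count samples. We have $\Lambda=O(H\log(|\F|/\delta))$, $1/\tau=O(CAH^2/\alpha)$ and
$1/\eta=O(CH(AH+M)/\alpha)$. Substituting $\alpha=\varepsilon/(9H)$ gives
\[
T=O\!\left(\frac{CH^5(AH+M)\log\frac{|\F|}\delta}{\varepsilon^2}\right),\quad
HN=O\!\left(\frac{CAH^5M\log\frac{H|\F|}\delta}{\varepsilon^2}\right),\quad
n=O\!\left(\frac{CAH^4\log\frac{|\F|}\delta}{\varepsilon}\right).
\]
The algorithm uses $T+HN$ episodes and $n$ offline states, and
$M=O(H+\log(H/\varepsilon))$. This gives the stated bounds.

If the offline data come with a fixed number of states per layer, then
$\lceil2n/H\rceil$ per layer suffice. By a Chernoff bound, the probes request more than
this from some layer with probability at most $He^{-n/(3H)}$. Since $\sigma\ge H$, we have
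$n/(3H)\ge H\Lambda$, and this probability is at most $\delta/8$.
\end{proof}

\end{document}
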